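# Policy Collaboration without Regulation: The Communication Threshold of Segment Mixture in Anonymous Maximum Entropy Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Regulated Segment Mixture (RSM), maximum entropy learners request policy segments from their neighbors and mix them in only after an advantage test. The bound behind this test concerns one agent, and its Jensen–Shannon (JS) term is discarded. We study how far the guarantee can be improved when all agents mix at once. We consider finite anonymous teams with a common state and conditionally i.i.d. observations, in which agents mix action distributions and request the segment for each time step independently. Let $\alpha$ be the temperature and let $\lambda$ bound the effect of one agent on the soft $Q$ function. For $d$ neighbors, $\kappa$ replicas and mixing weight $\beta\le 1/2$, put $D=\min\{d,\kappa/\beta\}$. If $D\ge 10^8(1+\lambda/\alpha)^6e^{2\lambda/\alpha}$, a round with no test never lowers the expected team objective, whatever the team size, horizon and number of actions. Conversely, every protocol whose requests and weights ignore the policies and the environment needs $D\ge e^{2(1-\beta)\lambda/\alpha}/(400(1+\lambda/\alpha)^2)$ for this guarantee. On all regular graphs the critical temperature is therefore $(2+o(1))\lambda/\log D$ as $D\to\infty$ and $\beta\to0$. Adding the advantage test destroys the guarantee: at every temperature, it can cause a loss linear in the team size.

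## I. Introduction

Decentralized Multi-Agent Reinforcement Learning (MARL) often alternates local training with an exchange of policies among neighbors. Yu, Li, Liang and Zhao [1] combine Soft Actor-Critic [2] with segmented gossip [3]. In their method, RSM, each agent assembles $\kappa$ referential policies from segments held by random neighbors. It then mixes in those with positive soft advantage.

### A. Problem Statement and Motivation

The improvement bound of [1] has three terms: an advantage, a quadratic penalty, and a nonnegative JS term. The acceptance test comes from the first two. The bound treats one agent in a fixed environment, whereas the algorithm updates a whole team simultaneously.

For a team of interchangeable agents, the terms change roles. A balanced exchange preserves the average policy of the population, so the linear effects on the reward cancel. What remains is a possible loss of coordination, to be set against the entropy gained by mixing. That gain is the discarded JS term.

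We ask how much communication is needed for the JS term alone to pay for the loss of coordination. When it does, mixing needs no critic, importance sampling or Fisher matrix.

### B. Contribution

All results concern the anonymous teams of Section III. Write $\xi=\lambda/\alpha$.

- **A bound with no test and no penalty.** Suppose that $\beta\le1/2$ and $D\ge10^8(1+\xi)^6e^{2\xi}$. Simultaneous distribution mixing with uniformly random requests then gains, in expectation, at least a fraction $1/(3(1+\xi))$ of the JS term (Theorem 1).
- **A communication lower bound.** On every graph of maximum degree $d$, a safe protocol that ignores the policies and the environment needs $D\ge e^{2(1-\beta)\xi}/(400(1+\xi)^2)$ (Theorem 2). Correlated requests and nonuniform weights are allowed. On regular graphs with fixed $\kappa$, the two thresholds agree up to a polynomial in $\xi$.
- **Limits on extending the bound.** Theorem 1 becomes false if the test of [1] is added, if one draw of neighbors serves all segments, or if logits are mixed in place of distributions (Propositions 1 and 2).

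### C. Related Works

The bound of [1] descends from conservative policy iteration [4] and trust region methods [5]. Kuba *et al.* [6] observe that individually beneficial updates can harm a team. They restore monotonicity by updating agents in sequence, and [7] extends this approach to the maximum entropy objective. Simultaneous natural policy gradient steps are analyzed in [8]. They use each agent's action values and a step size that decreases with the team size or the range of the potential.

Chen, Li and Zhang [9] identify homogeneous games in which policy sharing loses nothing, and prove asymptotic convergence of a consensus actor-critic. Benjamin and Abate [10] analyze the adoption of better neighboring policies. For anti-coordination games, they assume that the gain in quality outweighs the loss of diversity. Sufficiently strong entropy regularization is shown to induce symmetric policies in [11]. These works do not give a communication threshold for a round of mixing.

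The closest mathematical results compare independent variables with variables drawn from averaged laws. For Bernoulli variables, averaging lowers the expectation of concave functions of the sum [12], [13]. Our lower bound uses this effect in a team version of the volunteer's dilemma [14]. For general spaces, Han and Niles-Weed [15] and Liang and Han [16] bound the $\chi^2$ divergence between a permutation mixture and its i.i.d. counterpart. This corresponds to complete averaging over the team. The resulting reward bounds involve the range or variance of the reward, which can grow with the team size at fixed $\lambda$. Our Lemma 4 treats partial mixing on a graph, depends on the reward only through $\lambda$, and bounds the change by the Shannon entropy gained.

The idea that other players' randomness smooths an anonymous payoff appears in [17], [18]. Lemma 2 is in the style of size-bias couplings in Stein's method [19].

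### D. Paper Organization

Section II recalls the bound of [1], and Section III gives the model. Sections IV and V present the improvement bound and the lower bound. Section VI contains the counterexamples, and Section VII concludes. The Appendix proves Theorem 1.

## II. Preliminary

Table I lists the main notation. Logarithms are natural.

**Table I. Main notation.**

| Notation | Definition |
|---|---|
| $N,\ \Omega_i$ | Number of agents and neighbors of agent $i$ |
| $d,\ \kappa,\ \beta$ | Degree bound, number of replicas and mixing weight |
| $D$ | $\min\{d,\kappa/\beta\}$ |
| $\alpha,\ \lambda,\ \xi$ | Temperature, influence bound and the ratio $\lambda/\alpha$ |
| $\pi,\ \hat\pi$ | Joint policy before and after mixing |
| $G$ | Expected entropy gained by the team |

For one agent with soft value functions $Q^\pi,V^\pi$ and a referential policy $\tilde\pi$, let

$$A(s)=\mathbb E_{a\sim\tilde\pi}Q^\pi(s,a)+\alpha H(\tilde\pi(\cdot|s))-V^\pi(s).$$

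Put $\mathbb A^+=\mathbb E_\pi\sum_t\gamma^tA(s_t)$ and $C=2\gamma\max_s|A(s)|/(1-\gamma)^2$. For $\pi_{\rm mix}=(1-\beta)\pi+\beta\tilde\pi$, Theorem 1 of [1] bounds the change in the soft objective $\eta$ by

$$\eta(\pi_{\rm mix})-\eta(\pi)\ge\beta\mathbb A^+-C\beta^2+\alpha\,\mathbb E_{\pi_{\rm mix}}\sum_t\gamma^t\,\mathrm{JS}^\beta\big(\tilde\pi(\cdot|s_t)\,\|\,\pi(\cdot|s_t)\big).\tag{1}$$

Here $\mathrm{JS}^\beta(q\|p)=H((1-\beta)p+\beta q)-(1-\beta)H(p)-\beta H(q)$. Corollary 1 of [1] accepts $\tilde\pi$ when

$$\mathbb A^+>0\qquad\text{and}\qquad\beta\mathbb A^+>C\beta^2.\tag{2}$$

We write $\mathrm{TV}$ for total variation distance and $h(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. We use the standard facts that $\mathrm{KL}\ge h$, that $\mathrm{KL}\ge2\,\mathrm{TV}^2$, that all three are convex in each argument, and that $\sqrt h$ is a metric. For a mixture $q=\sum_mw_mq_m$,

$$H(q)=\sum_mw_mH(q_m)+\sum_mw_m\mathrm{KL}(q_m\|q).\tag{3}$$

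For a function $F$ of $N$ variables, $F[p]$ denotes its expectation under the product law $p_1\otimes\dots\otimes p_N$. It is multilinear in $p=(p_1,\dots,p_N)$.

## III. System Model and Problem Formulation

### A. System Model

An *anonymous team* has $N$ agents acting at times $0\le t<L$, with discount $\gamma\in[0,1]$. We allow $L=\infty$ if $\gamma<1$. The common state $s_t$ lies in a finite set $\mathcal S_t$. All agents have the same finite observation and action sets.

Given $s_t$, the agents receive fresh i.i.d. observations $o^i_t\sim O_t(\cdot|s_t)$. They independently choose actions $a^i_t\sim\pi^i_t(\cdot|o^i_t)$. Full observation of the state is a special case.

Write $x^i=(o^i,a^i)$ and $\mathbf x=(x^1,\dots,x^N)$. The reward $r_t(s,\mathbf x)$ is uniformly bounded. Both the reward and the transition law $P_t(\cdot|s,\mathbf x)$ are invariant under permutations of the coordinates of $\mathbf x$. For $\alpha>0$, the objective is

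$$\eta(\pi)=\mathbb E_\pi\sum_{t<L}\gamma^t\Big[r_t(s_t,\mathbf x_t)+\alpha\sum_iH\big(\pi^i_t(\cdot|o^i_t)\big)\Big].$$

Let $V_t^\pi$ be the corresponding value function, with $V_L^\pi=0$ for finite $L$, and let

$$Q_t^\pi(s,\mathbf x)=r_t(s,\mathbf x)+\gamma\,\mathbb E[V_{t+1}^\pi(s')\mid s,\mathbf x].$$

*1) Local Learning Phase.* This phase may produce any joint policy $\pi$. We say that $\pi$ has *influence at most* $\lambda>0$ if

$$|Q_t^\pi(s,\mathbf x)-Q_t^\pi(s,\mathbf x')|\le\lambda\tag{4}$$

for all $t,s$ and all $\mathbf x,\mathbf x'$ that differ in one coordinate. Like $C$ in (1), influence is measured at the current policy. If transitions do not depend on $\mathbf x$, then (4) concerns only the reward. The range of $Q_t^\pi(s,\cdot)$ may be as large as $N\lambda$.

*2) Communication-Assisted Mixing Phase.* The agents communicate on a simple undirected graph with no isolated vertex. Each edge has weight $b>0$, and agent $i$ uses the mixing weight $\beta_i=b|\Omega_i|$. We assume throughout that $\beta=\max_i\beta_i\le1/2$. On a regular graph, all $\beta_i$ equal $\beta$.

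The $t$-th *segment* of a policy is $\pi^i_t$. In the *uniform protocol*, agent $i$ draws $J_1,\dots,J_\kappa$ uniformly from $\Omega_i$, with replacement, and sets

$$\hat\pi^i_t=(1-\beta_i)\pi^i_t+\frac{\beta_i}{\kappa}\sum_{m=1}^\kappa\pi^{J_m}_t.\tag{5}$$

Draws are independent across agents and segments. No test is applied. The value $\kappa=\infty$ means that the sample average in (5) is replaced by the exact average over $\Omega_i$.

### B. Problem Formulation

A protocol is *$(\alpha,\lambda)$-safe* if $\mathbb E\,\eta(\hat\pi)\ge\eta(\pi)$ for every anonymous team at temperature $\alpha$ and every $\pi$ with influence at most $\lambda$. The expectation is over the protocol's randomness.

For the lower bound we allow a larger class of protocols. A *blind protocol* with weight $\beta\in(0,1/2]$ and $\kappa$ replicas sets $\hat\pi_t^i=\sum_jW_{ij}\pi_t^j$. Here $W$ is a random row-stochastic matrix, possibly different for each segment, such that:

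- $W_{ii}=1-\beta$ for every $i$;
- row $i$ has at most $\kappa$ nonzero off-diagonal entries, all indexed by $\Omega_i$;
- the law of $W$ does not depend on the policies or the environment.

This law may depend on $\alpha$, $\lambda$ and the graph, and it may correlate the rows arbitrarily. On a regular graph, the uniform protocol is blind. The problem is to find the smallest degree, and the smallest ratio $\kappa/\beta$, that permit safety.

## IV. Mixed Performance Improvement Bound for Simultaneous Mixing

At time $t$ and state $s$, let $p_i(o,a)=O_t(o|s)\pi^i_t(a|o)$, and define $\hat p_i$ from $\hat\pi$ in the same way. Put

$$G_t(s)=\sum_i\big(\mathbb E H(\hat p_i)-H(p_i)\big).$$

By Lemma 1 in the Appendix, $G_t(s)\ge0$, with strict inequality if $p_i\ne p_j$ on some edge. For $\kappa=1$, it equals $\sum_i\mathbb E\,\mathrm{JS}^{\beta_i}(p_{J_1}\|p_i)$, the team's version of the JS term in (1).

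**Theorem 1 (Improvement without a test).** *Suppose that every agent has at least $d$ neighbors, that $\beta\le1/2$, and that $\pi$ has influence at most $\lambda$ in an anonymous team. If*

$$D=\min\{d,\kappa/\beta\}\ \ge\ D_+(\xi):=10^8(1+\xi)^6e^{2\xi},\tag{6}$$

*then the uniform protocol satisfies*

$$\mathbb E\,\eta(\hat\pi)-\eta(\pi)\ \ge\ \frac{\alpha}{3(1+\xi)}\,\mathbb E\sum_{t<L}\gamma^tG_t(s_t)\ \ge\ 0.\tag{7}$$

*The last expectation is over the requests and a trajectory of $\hat\pi$.*

The proof is in the Appendix.

**Remark.** Condition (6) does not involve the horizon, the team size, the number of actions or the spectral gap of the graph. A short argument gives safety on every graph when $\alpha\ge2\lambda$ (see the Appendix). The content of Theorem 1 lies in the range $\alpha\ll\lambda$, where soft best responses can be nearly deterministic.

In that range, the proof sorts disagreements between neighbors into three kinds. Those with a large likelihood ratio generate enough entropy to pay for their effect on the reward. Those between actions over which other neighbors randomize enough are almost invisible to a symmetric reward. A counting argument shows that the rest have negligible mass.

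**Corollary 1.** *Consider a one-step anonymous team whose reward satisfies (4), with $N-1\ge D_+(\xi)$. At every local maximizer of $\eta$, all agents use the same policy on observations of positive probability.*

*Proof.* Otherwise, apply Theorem 1 on the complete graph with $\kappa=\infty$ and arbitrarily small $\beta>0$. The update is deterministic, and it strictly increases $\eta$. ∎

## V. Communication Lower Bound

### A. Blind Protocols on Arbitrary Graphs

**Theorem 2 (Necessary communication).** *Consider a blind protocol with weight $\beta\in(0,1/2]$ and $\kappa$ replicas on a graph of maximum degree $d$. If it is $(\alpha,\lambda)$-safe, even just for one-step teams with two actions, then*

$$\min\{d,\kappa/\beta\}\ \ge\ \frac{e^{2(1-\beta)\xi}}{400(1+\xi)^2}.\tag{8}$$

*Proof.* Use actions $\{0,1\}$ and trivial observations. In this proof, $p_i$ denotes the probability that agent $i$ plays $1$, and $S$ is the number of agents that do so. Let $\phi$ be the binary entropy function, so that $\phi'(p)=\log\frac{1-p}{p}$. Write $\bar W=\mathbb EW$.

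*Step 1: every column of $\bar W$ sums to one.* Suppose that column $v$ sums to $c\ne1$. Take the reward $\lambda S$, with $p_v=\frac12+\delta$ and $p_i=\frac12$ for $i\ne v$. Since $\phi'(\frac12)=0$, the expected change in $\eta$ is $\lambda(c-1)\delta+O(\delta^2)$. This is negative for a small $\delta$ of suitable sign, contradicting safety.

Thus the off-diagonal entries in each column of $\bar W$ sum to $\beta$. In particular, mixing preserves $\mathbb ES$.

*Step 2: a volunteer loses reward.* Put $u=1/(8(1+\xi))$ and take the reward $-\lambda|S-1|$, which satisfies (4). Consider any agent $v$ and any policies with

$$p_v=1-u,\qquad\sum_{j\ne v}p_j\le u.\tag{9}$$

We have $|S-1|=S-1+2\cdot\mathbf 1\{S=0\}$. By Step 1, the expected reward therefore falls by $2\lambda$ times the increase in $\Pr(S=0)$.

Before mixing, this probability is $uZ$, where $Z=\prod_{j\ne v}(1-p_j)\ge1-u$. After mixing, $1-\hat p_v\ge u+\beta(1-2u)$ for every outcome of $W$. Also,

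$$\mathbb E\prod_{j\ne v}(1-\hat p_j)\ \ge\ Z-\sum_{j\ne v}\mathbb E(\hat p_j-p_j)_+\ \ge\ Z-\sum_{j}\sum_{k\ne j}\bar W_{jk}p_k\ \ge\ Z-\beta.$$

The last inequality uses Step 1 and $\sum_kp_k\le1$. Hence $\Pr(S=0)$ increases by at least

$$\big(u+\beta(1-2u)\big)(Z-\beta)-uZ=\beta\big[(1-2u)(Z-\beta)-u\big]\ge\beta(1-\beta-4u).$$

Let $\Gamma=\sum_i(\mathbb E\phi(\hat p_i)-\phi(p_i))$ be the entropy gain. Since $8u\xi\le1$, safety requires

$$\Gamma/\beta\ \ge\ 2\xi(1-\beta-4u)\ \ge\ 2(1-\beta)\xi-1.\tag{10}$$

*Step 3: few replicas give little entropy.* Assume $\kappa<\infty$, and take $p_j=0$ for $j\ne v$. By concavity, agent $v$ gains entropy at most $\beta\log(1/u)$. Agent $j\neq v$ gains at most $\phi(W_{jv})\le W_{jv}\log(e/W_{jv})$.

Each row has at most $\kappa$ nonzero off-diagonal entries, with sum $\beta$. So

$$\sum_{v\ne j}W_{jv}\log(e/W_{jv})\le\beta\log(e\kappa/\beta).$$

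Averaging over $v$, some choice of volunteer has $\Gamma\le\beta\log\frac{e\kappa}{\beta u}$. By (10),

$$\kappa/\beta\ge ue^{-2}e^{2(1-\beta)\xi}.$$

*Step 4: few neighbors give little entropy.* Fix any $v$ and put $\omega=u/(2d)$. For $j\ne v$ in the connected component of $v$, take $p_j=\omega^{\operatorname{dist}(j,v)}$. Outside that component take $p_j=0$, which mixing leaves unchanged. At most $d^n$ agents lie at distance $n$ from $v$, so (9) holds.

For adjacent $i,j$ in the component, we have $p_j/p_i\le1/\omega$ and $1-p_j\ge u$. Thus $\phi'(p_i)-\phi'(p_j)\le\log\frac1{\omega u}$. Concavity and Step 1 give, with sums over the component,

$$\Gamma\le\sum_i\phi'(p_i)\Big(\sum_{j\ne i}\bar W_{ij}p_j-\beta p_i\Big)=\sum_{i\ne j}\bar W_{ij}p_j\big(\phi'(p_i)-\phi'(p_j)\big)\le\beta\log\frac{2d}{u^2}.$$

By (10), $d\ge\frac{u^2}{2e}e^{2(1-\beta)\xi}$. Since $8e^2$ and $128e$ are both below $400$, Steps 3 and 4 prove (8). ∎

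### B. Communication Cost Analysis

Fix a $d$-regular graph and the parameters $\kappa,\beta,\lambda$. Define the *critical temperature* $\alpha_c$ as the infimum of those $\alpha_0$ for which the uniform protocol is $(\alpha,\lambda)$-safe at every $\alpha\ge\alpha_0$.

**Corollary 2.** *As $D\to\infty$, uniformly over regular graphs and $\beta\le1/2$,*

$$\big(2(1-\beta)-o(1)\big)\frac{\lambda}{\log D}\ \le\ \alpha_c\ \le\ \big(2+o(1)\big)\frac{\lambda}{\log D}.$$

*No blind protocol is safe below the left-hand side. If also $\beta\to0$, which is automatic for fixed $\kappa$, then $\alpha_c=(2+o(1))\lambda/\log D$.*

*Proof.* Condition (6) holds whenever $2\xi\le\log D-6\log(1+\log D)-\log10^8$. Conversely, (8) gives

$$2(1-\beta)\xi\le\log(400D)+2\log(1+\xi).$$

This first forces $\xi=O(\log D)$, and then $2(1-\beta)\xi\le\log D+O(\log\log D)$. ∎

If a policy takes $\upsilon$ bits, then $\kappa$ replicas correspond to a budget of $\kappa\upsilon$ bits per agent and round, as in [1]. Thus $\kappa/\beta$ is the number of policy downloads allowed per unit of mixing weight.

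For fixed $\kappa$, inequality (8) implies $\beta\le400\kappa(1+\xi)^2e^{-\xi}$, so $\beta\xi$ is bounded. The thresholds (6) and (8) then differ by a factor $O_\kappa((1+\xi)^8)$. Up to such factors, safe blind mixing needs $e^{2\lambda/\alpha}$ neighbors, and the largest safe weight is $e^{-2\lambda/\alpha}$. Uniform requests attain both limits with a single replica.

## VI. Counterexamples and Discussions

### A. Effect of the Advantage Test

The test selects updates that point in the same direction, which removes the cancellation behind Theorem 1. The following example makes the general warning of [6] quantitative for RSM. It does not contradict the single-agent bound (1).

**Proposition 1.** *Let $\alpha,\lambda>0$, $\gamma\in[0,1)$ and $\beta\in(0,1/2]$ with $2\gamma\beta<1-\gamma$. Put $\delta=\frac12\tanh(\xi/4)$. On the complete bipartite graph with $n$ agents per side, there are an anonymous team and a policy of influence at most $\lambda$ with the following property. If each agent applies (5) exactly when its referential policy passes (2), evaluated without error and with the other agents frozen, then*

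$$\eta(\hat\pi)-\eta(\pi)\le-\frac{\lambda(\delta\beta n-7\sqrt n)}{1-\gamma}.$$

*Proof.* Use one state, $L=\infty$, and the reward $-\lambda|S-M|$ with $M=n+\lceil2\sqrt n\rceil$. Left agents play $1$ with probability $\frac12-\delta$, and right agents with probability $\frac12+\delta$. These two policies have equal entropy. Every referential policy is the policy of the opposite side.

Since $\mathbb ES=n$ and $\operatorname{Var}S\le n/2$, Chebyshev's inequality gives $\Pr(S\ge M)\le1/8$. For every agent, the expected reward of action $1$ therefore exceeds that of action $0$ by at least $3\lambda/4$. Right agents have $A<0$ and reject. Left agents have $A>0$, $\mathbb A^+=A/(1-\gamma)$ and $C=2\gamma A/(1-\gamma)^2$, so they accept.

Before mixing, the expected reward per step is at least $-4\lambda\sqrt n$. Afterwards $\mathbb ES=n+2\delta\beta n$, so the expected reward is at most $-\lambda(2\delta\beta n-3\sqrt n)$. By concavity, the entropy bonus rises by at most

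$$2\alpha\delta\beta n\log\frac{1+2\delta}{1-2\delta}=\lambda\delta\beta n.$$

Add these estimates and sum over time. ∎

In this example, take $\beta\le\kappa/D_+(\xi)$ fixed and let $n$ grow. The untested protocol is safe by Theorem 1, while the tested protocol loses an amount linear in $n$.

### B. Effects of Segmentation and Parameterization

**Proposition 2.** *Fix $\alpha,\lambda>0$, a finite $\kappa$ and $\beta\in(0,1/2]$. On the complete graph of any degree $d\ge2$, neither of the following variants of the uniform protocol is $(\alpha,\lambda)$-safe.*

1. *Each agent uses the same draws for all its segments.*
2. *Rule (5) is applied to logits in place of distributions.*

*Proof.* Use actions $\{0,1\}$ and trivial observations.

For the first variant, take $\gamma=1$ and a finite horizon $L$. At all times, let $p_1=\frac12+\delta$ with $\delta>0$, and $p_i=\frac12$ for $i\ne1$. The state counts the ones played so far. The only reward is $-\lambda|Y-L\sum_ip_i|$, paid at the last step, where $Y$ is the final count. The value function is $\lambda$-Lipschitz in the count, so (4) holds.

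Let $R$ be the number of draws equal to agent $1$. Then $\sum_i(\hat p_i-p_i)=\delta\beta(R/\kappa-1)$. By the law of large numbers,

$$\lim_{L\to\infty}\frac{\mathbb E\,\eta(\hat\pi)-\eta(\pi)}{L}\le-\lambda\delta\beta\,\mathbb E|R/\kappa-1|+\alpha\big(\log2-\phi(\tfrac12+\delta)\big).$$

Here $\Pr(R=0)>0$, and the last term is $O(\delta^2)$. The limit is therefore negative for small $\delta$.

For the second variant, take one step, zero reward and logits $\theta_i\ge2$ that are not all equal. With $p=1/(1+e^{-\theta})$, the second derivative of the entropy in $\theta$ is $p(1-p)(\theta\tanh(\theta/2)-1)$. It is positive for $\theta\ge2$. The mean mixing matrix has unit column sums, so Jensen's inequality shows that the expected total entropy strictly decreases. ∎

## VII. Conclusions & Future Work

In anonymous teams, the JS term of [1] can pay for simultaneous distribution mixing with no advantage test. For blind protocols with a fixed number of replicas on regular graphs, the threshold for $\min\{d,\kappa/\beta\}$ is $e^{2\lambda/\alpha}$, up to factors polynomial in $\lambda/\alpha$.

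The guarantee is for one round, in expectation over the requests. It can be repeated as long as (4) continues to hold. The constant in (6) is not optimized and is far too large for teams of the size simulated in [1]. For constant $\beta$, the exponent remains undetermined between $2(1-\beta)\lambda/\alpha$ and $2\lambda/\alpha$. Persistent private states are outside our model, and the lower bound does not cover protocols that inspect policies or critics.

## Appendix: Proofs

### A. One-Step Estimates

Fix a finite set $\mathcal X$ and distributions $p_1,\dots,p_N$ on it. Let $\hat p_i$ be obtained by (5), and put

$$\bar p_i=\mathbb E\hat p_i=p_i+b\sum_{j\in\Omega_i}(p_j-p_i),\qquad G=\sum_i\big(\mathbb EH(\hat p_i)-H(p_i)\big).$$

Note that $\bar p_i\ge p_i/2$. Every agent has at least $d$ neighbors, and $D=\min\{d,\kappa/\beta\}$. Our goal is Lemma 4. Both sides of its inequalities are continuous in $p$, so we may assume that all $p_i$ are strictly positive.

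For an array indexed by ordered edges, write $\langle z_{ij}\rangle=b\sum_i\sum_{j\in\Omega_i}z_{ij}$. This sum is unchanged when $i$ and $j$ are interchanged.

Let $q_{ij}=\mathbb E[\hat p_i\mid J_1=j]$, with $q_{ij}=\bar p_i$ if $\kappa=\infty$. Since $\beta_i/\kappa\le1/D$,

$$q_{ij}\le\bar p_i+p_j/D.\tag{11}$$

Finally, set $\ell_{ij}=\mathrm{KL}(p_j\|q_{ij})$, $h_{ij}=h(p_i,p_j)$ and $\tau_{ij}=\mathrm{TV}(p_i,p_j)$. For $\sigma\in[0,1]$, set $p_i^\sigma=(1-\sigma)p_i+\sigma\bar p_i$ and $\tau_{ij}^\sigma=\mathrm{TV}(p_i^\sigma,p_j^\sigma)$.

**Lemma 1 (Entropy controls disagreement).**

$$\langle\ell_{ij}\rangle\le G,\qquad\langle h_{ij}\rangle\le2G,\qquad\langle\tau_{ij}^2\rangle\le G,\qquad\langle(\tau^\sigma_{ij})^2\rangle\le4G.$$

*Proof.* Apply (3) to each $\hat p_i$, take expectations and sum over $i$. The entropy terms cancel because $\langle H(p_j)-H(p_i)\rangle=0$. Thus

$$G=\sum_i\mathbb E\big[(1-\beta_i)\mathrm{KL}(p_i\|\hat p_i)+\beta_i\mathrm{KL}(p_{J_1}\|\hat p_i)\big].$$

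For $\kappa=\infty$, read $J_1$ as a uniform neighbor of $i$. Use $1-\beta_i\ge\beta_i$, condition on $J_1$, and apply convexity to obtain

$$G\ge\big\langle\mathrm{KL}(p_i\|q_{ij})+\mathrm{KL}(p_j\|q_{ij})\big\rangle.$$

The expression in brackets is at least $\ell_{ij}$. By the triangle inequalities through $q_{ij}$ and the facts in Section II, it is also at least $h_{ij}/2$ and at least $\tau_{ij}^2$. This proves the first three bounds.

Let $v_i=\mathrm{TV}(p_i,\bar p_i)\le b\sum_{k\in\Omega_i}\tau_{ik}$. By Cauchy–Schwarz,

$$\langle v_i^2\rangle=\sum_i\beta_iv_i^2\le\beta^2\langle\tau_{ij}^2\rangle\le G/4.$$

Since $\tau^\sigma_{ij}\le\tau_{ij}+v_i+v_j$, Minkowski's inequality gives the last bound. ∎

The next lemma shows that a change in one agent's action can be hidden in the randomness of the others.

**Lemma 2 (Exchange).** *Let $X=(X_k)_k$ be a finite family of independent variables with strictly positive laws $\rho_k$ on $\mathcal X$. Let $g$ be a symmetric function with one more argument than $X$ has coordinates, and suppose that $|g|\le1$. Let $f=\sum_kf_k$, where $f_k:\mathcal X^2\to\mathbb R$. For any strictly positive distributions $\mu,\nu$,*

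$$\Big|\sum_{x,y}f(x,y)\,\mathbb E[g(y,X)-g(x,X)]\Big|\le\Big(\sum_{k,x,y}\frac{f_k(x,y)^2}{\rho_k(x)\nu(y)}\Big)^{1/2}+\Big(\sum_{k,x,y}\frac{f_k(x,y)^2}{\mu(x)\rho_k(y)}\Big)^{1/2}.$$

*Proof.* Write $X_{-k}$ for $X$ without coordinate $k$, and define

$$I=\sum_{k,x,y}f_k(x,y)\,\mathbb Eg(x,y,X_{-k}),\qquad Z_y=\sum_k\frac{f_k(X_k,y)}{\rho_k(X_k)}.$$

Symmetry of $g$ gives $I=\sum_y\mathbb E[Z_y\,g(y,X)]$. Also $\mathbb EZ_y=\sum_xf(x,y)$. Hence

$$\Big|I-\sum_{x,y}f(x,y)\,\mathbb Eg(y,X)\Big|\le\sum_y\sqrt{\operatorname{Var}Z_y}\le\Big(\sum_y\frac{\operatorname{Var}Z_y}{\nu(y)}\Big)^{1/2}.$$

By independence, $\operatorname{Var}Z_y\le\sum_{k,x}f_k(x,y)^2/\rho_k(x)$, which gives the first term. The same argument with $\sum_kf_k(x,X_k)/\rho_k(X_k)$ compares $I$ with $\sum_{x,y}f(x,y)\,\mathbb Eg(x,X)$ and gives the second. ∎

To apply Lemma 2, represent each disagreement by the flow

$$f_{ij}(x,y)=\big(p_i(x)p_j(y)-p_i(y)p_j(x)\big)_+\ \le\ p_i(x)p_j(y).$$

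Since $\sum_x(f_{ij}(x,y)-f_{ij}(y,x))=p_j(y)-p_i(y)$, every function $\psi$ satisfies

$$\sum_z(p_j-p_i)(z)\,\psi(z)=\sum_{x,y}f_{ij}(x,y)\big(\psi(y)-\psi(x)\big).\tag{12}$$

For $a>a'\ge0$ we have $(a-a')^2/a\le4(\sqrt a-\sqrt{a'})^2$. At most one of $(x,y)$ and $(y,x)$ carries flow. Therefore

$$\sum_{x,y}\frac{f_{ij}(x,y)^2}{p_i(x)p_j(y)}\le2\,h(p_i\otimes p_j,\,p_j\otimes p_i)=4\big(1-(1-h_{ij}/2)^2\big)\le4h_{ij}.\tag{13}$$

Fix $K\ge1$. Given an ordered edge $(i,j)$ and a pair $(x,y)$, define

$$c_k=\min\Big\{\frac{\bar p_k(x)}{p_i(x)},\frac{\bar p_k(y)}{p_j(y)}\Big\}\quad(k\in\Omega_i\setminus\{j\}),\qquad c=\sum_kc_k.\tag{14}$$

Call $(x,y)$ *covered* for $(i,j)$ if $c\ge K$. Let $m_{ij}$ be the sum of $f_{ij}(x,y)$ over the uncovered pairs.

**Lemma 3 (Uncovered flow).** *If $T>e^2$ and $D\ge34TK$, then*

$$\langle m_{ij}\rangle\le\Big(\frac2{\log T-2}+\frac{384TK}{D}\Big)G.$$

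*Proof.* Call $(x,y)$ *moderate* for $(i,j)$ if

$$\max\Big\{1,\frac{p_i(x)}{q_{ji}(x)}\Big\}\cdot\max\Big\{1,\frac{p_j(y)}{q_{ij}(y)}\Big\}\le T.$$

*Step 1: pairs that are not moderate.* Such a pair satisfies

$$\Big(\log\frac{p_i(x)}{q_{ji}(x)}-1\Big)_++\Big(\log\frac{p_j(y)}{q_{ij}(y)}-1\Big)_+\ge\log T-2.$$

For any distributions $p,q$, a termwise comparison gives

$$\sum p\,\big(\log\tfrac pq-1\big)_+\le\sum\big(p\log\tfrac pq-p+q\big)=\mathrm{KL}(p\|q).$$

By Markov's inequality under $p_i\otimes p_j$, these pairs carry flow at most $(\ell_{ji}+\ell_{ij})/(\log T-2)$. By Lemma 1, they contribute at most $2G/(\log T-2)$ to $\langle m_{ij}\rangle$.

*Step 2: two inequalities for moderate pairs.* For a moderate pair, $p_j(y)\le Tq_{ij}(y)$. Together with (11) and $T\le D/2$, this gives $q_{ij}(y)\le2\bar p_i(y)$. Likewise $q_{ji}(x)\le2\bar p_j(x)$. Consequently,

$$p_j(y)\le2T\bar p_i(y),\qquad p_i(x)p_j(y)\le4T\,\bar p_j(x)\bar p_i(y).\tag{15}$$

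*Step 3: the flow through one pair is bounded.* Fix $i$. Let $U(x,y)$ be the set of $j\in\Omega_i$ for which $(x,y)$ is moderate and uncovered. Suppose that this set is nonempty. Fix a member $j$, and take $c_k$ from (14) for the edge $(i,j)$.

For any other $k\in U(x,y)$,

$$c_k\ge\frac{p_k(y)}{4T\bar p_i(y)}.$$

For the first entry of the minimum in (14), this follows from the second inequality of (15) applied to $(i,k)$. For the second entry, it follows from the first inequality of (15) and $\bar p_k\ge p_k/2$.

Sum over these $k$, use $c<K$, and add the term for $j$ itself. This gives $\sum_{k\in U(x,y)}p_k(y)\le(4TK+2T)\bar p_i(y)$, and hence

$$\sum_{k\in U(x,y)}f_{ik}(x,y)\le6TK\,p_i(x)\bar p_i(y).\tag{16}$$

*Step 4: few pairs have nonempty $U(x,y)$.* Keep $j\in U(x,y)$. Suppose that $k\in\Omega_i\setminus\{j\}$ satisfies both $p_k(x)\ge p_i(x)/4$ and $p_k(y)\ge\bar p_i(y)/4$. Then $c_k\ge1/(16T)$ by (15). So at most $16TK+1\le d/2$ neighbors of $i$, counting $j$, satisfy both inequalities. It follows that

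$$\mathbf 1\{U(x,y)\ne\emptyset\}\le\frac2d\sum_{k\in\Omega_i}\Big(\mathbf 1\{p_k(x)<p_i(x)/4\}+\mathbf 1\{p_k(y)<\bar p_i(y)/4\}\Big).$$

For any distributions $p,q$, the set $\{q<p/4\}$ has $p$-mass at most $4h(p,q)$. Also, by the triangle inequality and convexity,

$$h(\bar p_i,p_k)\le2h_{ik}+2b\sum_{l\in\Omega_i}h_{il}.$$

Thus $\sum_{k\in\Omega_i}h(\bar p_i,p_k)\le3\sum_{k\in\Omega_i}h_{ik}$. Combining these facts gives

$$\sum_{x,y}p_i(x)\bar p_i(y)\,\mathbf 1\{U(x,y)\ne\emptyset\}\le\frac{32}d\sum_{k\in\Omega_i}h_{ik}.$$

By (16) and Lemma 1, moderate uncovered pairs contribute at most $192TK\langle h_{ij}\rangle/d\le384TKG/D$ to $\langle m_{ij}\rangle$. Adding Step 1 completes the proof. ∎

**Lemma 4 (Reward change against entropy gain).** *Let $F:\mathcal X^N\to\mathbb R$ be symmetric, and suppose that changing one coordinate changes $F$ by at most $\lambda$. Then $|F[\bar p]-F[p]|\le2\lambda G$. If moreover $K\ge1$, $T>e^2$ and $D\ge34TK$, then*

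$$|F[\bar p]-F[p]|\le\lambda G\Big(\frac2{\log T-2}+\frac{384TK}D+\frac{12}{\sqrt K}\Big).\tag{17}$$

*Proof.* Put $\Phi(\sigma)=F[p^\sigma]$ and fix $\sigma\in(0,1]$. Let $B_{ij}(\mu,\nu)$ be the multilinear extension of $F$ with signed measures $\mu,\nu$ in positions $i,j$, and with $p_k^\sigma$ in every other position $k$. Since $F$ is symmetric, $B_{ij}$ is a symmetric bilinear form and $B_{ij}=B_{ji}$.

Differentiate, and then average the two orientations of each edge:

$$\Phi'(\sigma)=\big\langle B_{ij}(p_j-p_i,\ p_j^\sigma)\big\rangle=\tfrac12\big\langle B_{ij}(p_j-p_i,\ p_j^\sigma-p_i^\sigma)\big\rangle.\tag{18}$$

Fix an ordered edge, and write $\Delta_{ij}=B_{ij}(p_j-p_i,\,p_j^\sigma-p_i^\sigma)$. Let $X=(X_k)_{k\ne i,j}$ be independent with laws $p_k^\sigma$. The function

$$g(z,\mathbf z)=\sum_{z'}(p_j^\sigma-p_i^\sigma)(z')\,F(z,z',\mathbf z)$$

is symmetric in its $N-1$ arguments, and $|g|\le\lambda\tau_{ij}^\sigma$. Moreover,

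$$\Delta_{ij}=\sum_z(p_j-p_i)(z)\,\mathbb Eg(z,X).$$

Thus $|\Delta_{ij}|\le2\lambda\tau_{ij}\tau_{ij}^\sigma$. By (18), Cauchy–Schwarz and Lemma 1, $|\Phi'(\sigma)|\le2\lambda G$. This proves the first claim.

For (17), use (12) to write

$$\Delta_{ij}=\sum_{x,y}f_{ij}(x,y)\,\mathbb E[g(y,X)-g(x,X)].$$

The uncovered pairs contribute at most $2\lambda m_{ij}$ in absolute value.

On covered pairs, split the flow as $f_k=f_{ij}c_k/c$ for $k\in\Omega_i\setminus\{j\}$. Set $f_k=0$ on uncovered pairs and for all other $k$. Since $p_k^\sigma\ge\sigma\bar p_k$, definition (14) gives

$$p_k^\sigma(x)\ge\sigma c_kp_i(x),\qquad p_k^\sigma(y)\ge\sigma c_kp_j(y).$$

Apply Lemma 2 with $\rho_k=p_k^\sigma$, $\mu=p_i$ and $\nu=p_j$, after rescaling $g$. By (13), each sum under a square root is at most

$$\sum_{(x,y)\text{ covered}}\frac{f_{ij}(x,y)^2}{\sigma\,c\,p_i(x)p_j(y)}\le\frac{4h_{ij}}{\sigma K}.$$

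Therefore

$$|\Delta_{ij}|\le2\lambda m_{ij}+4\lambda\tau_{ij}^\sigma\sqrt{\frac{h_{ij}}{\sigma K}}.$$

By (18), Cauchy–Schwarz and Lemma 1,

$$|\Phi'(\sigma)|\le\lambda\langle m_{ij}\rangle+\frac{4\sqrt2\,\lambda G}{\sqrt{\sigma K}}.$$

The quantities $m_{ij}$ do not depend on $\sigma$. Integrate over $\sigma\in(0,1]$, and apply Lemma 3 and $8\sqrt2<12$. ∎

### B. Proof of Theorem 1

Choose $T=e^{2\xi+4}$ and $K=1296(1+\xi)^4$. Condition (6) gives $D\ge34TK$. Since $384\cdot1296\,e^4<10^8/3$, we also have

$$\frac2{\log T-2}=\frac1{1+\xi},\qquad\frac{384TK}{D}\le\frac1{3(1+\xi)^2},\qquad\frac{12}{\sqrt K}=\frac1{3(1+\xi)^2}.$$

Fix $t$ and $s$, and take $p_i,\hat p_i$ as in Section IV. The function $F=Q_t^\pi(s,\cdot)$ is symmetric by anonymity, and it satisfies the hypothesis of Lemma 4 by (4). With $\lambda=\alpha\xi$, inequality (17) gives

$$|F[\bar p]-F[p]|\le\alpha G_t(s)\Big(\frac{\xi}{1+\xi}+\frac{2\xi}{3(1+\xi)^2}\Big)\le\alpha G_t(s)\Big(1-\frac1{3(1+\xi)}\Big).\tag{19}$$

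Define the joint one-step advantage

$$\Psi_t(s)=F[\hat p]-F[p]+\alpha\sum_i\big(H(\hat p_i)-H(p_i)\big).$$

The chain rule for entropy and the Bellman equation for $V^\pi$ show that

$$\Psi_t(s)=\mathbb E_{\hat\pi}\Big[r_t+\alpha\sum_iH\big(\hat\pi_t^i(\cdot|o_t^i)\big)+\gamma V_{t+1}^\pi(s_{t+1})\ \Big|\ s_t=s\Big]-V_t^\pi(s).$$

Telescoping, as in the performance difference lemma [4], [1], gives for every outcome of the requests

$$\eta(\hat\pi)-\eta(\pi)=\mathbb E_{\hat\pi}\sum_{t<L}\gamma^t\,\Psi_t(s_t).\tag{20}$$

Different agents draw independently, so multilinearity gives $\mathbb EF[\hat p]=F[\bar p]$. By (19),

$$\mathbb E\,\Psi_t(s)\ge\frac{\alpha\,G_t(s)}{3(1+\xi)}.$$

Finally, the law of $s_t$ under $\hat\pi$ depends only on the requests for segments before $t$. The function $\Psi_t$ depends only on the requests for segment $t$, which are independent of those. Taking expectations in (20) proves (7). ∎

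Using the first claim of Lemma 4 in place of (19) gives $\mathbb E\,\Psi_t(s)\ge(\alpha-2\lambda)G_t(s)$. This proves the statement about $\alpha\ge2\lambda$ in the Remark of Section IV.
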